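# A cube-root law for the query complexity of learning Clifford unitaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Caro, Larocca and West showed that an $n$-qubit Clifford unitary can be identified up to phase, with failure probability $\delta$, from $2n+\lceil\log_2(1/\delta)\rceil+4$ queries. They left open whether the dependence on $\delta$ can be improved. We prove that for all $0\le\delta\le1/8$ the optimal number of queries is

$$2n+\min\{(6\log_2(1/\delta))^{1/3},\,2\sqrt n\}+O(1),$$

where the $O(1)$ is absolute. The upper bound uses parallel forward queries, and we make no claim about its running time. The lower bound allows adaptive, controlled access to an unknown element of $\langle H,S,\mathrm{CNOT}\rangle$ and to its inverse, transpose and conjugate. It depends on the global phase: if the unitary is promised to lie in $\langle e^{i\pi/4}H,S,\mathrm{CNOT}\rangle$, then $2n+3$ forward queries, four of them controlled, identify it with certainty. The proof is a recursion that alternates between binary symplectic and orthogonal groups.

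## I. Introduction

Clifford unitaries are the basic gates of quantum error correction and randomized benchmarking, and identifying one from black-box access is among the simplest nontrivial problems of process tomography. It can be done without error using $O(n)$ queries (Table I). Low [2] used $2n+1$ calls to the unitary and $2n$ to its inverse, and Skaras and Ginsparg [3] used $4n+3$ forward calls.

Chang, Caro, Larocca and West [1] halved the leading constant at bounded error. They showed that learning a stabilizer state takes $n+\log_2(1/\delta)+O(1)$ copies. Applied to Choi states, this learns a Clifford from $2n+\lceil\log_2(1/\delta)\rceil+4$ queries. They also proved that $2n$ forward queries are necessary. Hayashi and Lu [4] have since found the exact optimal success probability for states.

For states, the term $\log_2(1/\delta)$ is unavoidable. For unitaries the learner chooses the input, and Ref. [1] left open whether this helps. At $\delta=2^{-n}$, for instance, the known bounds are $2n$ and $3n+4$. We show that the answer there is $2n+(6n)^{1/3}+O(1)$.

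| Approach | Queries | Failure | Access |
|---|---|---|---|
| Low [2] | $4n+1$ | $0$ | forward and inverse |
| Skaras–Ginsparg [3] | $4n+3$ | $0$ | forward |
| Chang et al. [1] | $2n+\lceil\log_2(1/\delta)\rceil+4$ | $\delta$ | forward |
| Theorem 1 | $2n+\Delta+3$ | $\delta$ | forward |
| Theorem 2 | $2n+3$ | $0$ | controlled forward, phase promise |

*Table I. Query upper bounds, with $\Delta$ as in Theorem 1. Unlike the learner of Ref. [1], ours are not claimed to run in polynomial time.*

Let $\mathcal C_n$ be the finite group generated by $H$, $S$ and CNOT. It contains the scalar $e^{i\pi/4}$, and we write $\mathsf{Cl}_n$ for its quotient by scalars. A learner has access to $U\in\mathcal C_n$ and must output its class in $\mathsf{Cl}_n$, with worst-case failure probability at most $\delta$.

Let $Q_\delta(n)$ be the least number of applications of $U$ that suffices. Let $Q^*_\delta(n)$ be the same quantity when each query applies one of $\mathbb 1,U,U^\dagger,U^{\mathsf T},\bar U$, selected by a quantum control register. Ancillae and adaptivity are unrestricted, and queries are counted in the worst case.

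**Theorem 1.** *There is an absolute constant $c$ such that, for all $n\ge1$ and $0\le\delta\le1/8$,*

$$2n+\Delta-c\le Q^*_\delta(n)\le Q_\delta(n)\le 2n+\Delta+3,$$

*where $\Delta=\min\{(6\log_2(1/\delta))^{1/3},2\sqrt n\}$, and $\Delta=2\sqrt n$ at $\delta=0$. The upper bound is attained with parallel queries.*

Let $\mathcal C_n'\subset\mathcal C_n$ be generated by $e^{i\pi/4}H$, $S$ and CNOT. It contains a representative of every class in $\mathsf{Cl}_n$, so membership in it restricts only the global phase.

**Theorem 2.** *If $U$ is promised to lie in $\mathcal C'_n$, then $2n+3$ forward queries, four of them controlled, identify its class with certainty.*

Several ingredients come from earlier work.

- The reduction of group identification to a dimension count is standard [5,6].
- The operators in Lemma 3 are relatives of those spanning the Clifford commutant [7], whose link with the theta correspondence is developed in Ref. [8].
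- The doubled space, its boundary and Eq. (3) are finite versions of ideas behind the conservation relations [9,10].
- In odd characteristic, Adams and Moy [11] showed that successive theta lifts link Lusztig's cuspidal unipotent representations. These occur in symplectic rank $k(k+1)$, which already suggests the cap $2\sqrt n$.

The cube root requires a further quantitative step, namely measuring how much of the regular representation is missing from each tensor power. We carry this out in characteristic two and prove the facts about the correspondence that we need.

## II. Upper bound

We describe the learner and then bound its failure probability. The proofs of Lemmas 1–4 are in the appendices.

### A. Overview of the protocol

#### 1. Probe and measurement

Let $\rho$ be a projective unitary representation of $\mathsf{Cl}_n$ that our queries implement, such as $\rho(C)=C^{\otimes t}$. Suppose the normalised Choi vectors $|\rho(C)\rangle\!\rangle$ span a space of dimension $R$. The operator $\Sigma=\sum_C|\rho(C)\rangle\!\rangle\langle\!\langle\rho(C)|$ commutes with each $\rho(C)\otimes\mathbb 1$. Inverting it on its support, we get

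$$|\mu_C\rangle:=\Sigma^{-1/2}|\rho(C)\rangle\!\rangle=(\rho(C)\otimes\mathbb 1)|\mu_{\mathbb 1}\rangle .$$

The operators $|\mu_C\rangle\langle\mu_C|$ sum to the projector onto the span, so each has trace $R/|\mathsf{Cl}_n|$.

The learner prepares the normalisation of $|\mu_{\mathbb 1}\rangle$, makes its queries, and measures this POVM. For every $C$ it succeeds with probability

$$p_{\rm succ}=R/|\mathsf{Cl}_n|.\tag{1}$$

#### 2. Reduction to the symplectic group

Fix representatives of $\mathsf{Cl}_n$ in $\mathcal C_n'$, and let $g_C\in\mathrm{Sp}_{2n}(\mathbb F_2)$ be the action of $C$ on Pauli labels. Put $\tau^+(C)=2^{-n}\operatorname{tr}C$ and $\tau^-=\overline{\tau^+}$.

**Lemma 1.** *The Gram matrix of the Choi vectors of $C^{\otimes a}\otimes\bar C^{\otimes a'}$ depends only on $a+a'$ and on $a-a'$ modulo $8$. If $a+a'=2m+1$ and $a-a'=4l\pm1$, its entries are*

$$\tau^\pm(C^\dagger D)\,z^{\operatorname{rk}(g_C-g_D)},\qquad z=(-1)^l2^{-m}.$$

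*For any positive semidefinite $M$, the matrix $\tau^\pm(C^\dagger D)M(g_C,g_D)$ has rank $4^n\operatorname{rk}M$.*

The recursion also passes through orthogonal groups, so we treat both kinds together. A *space* $X$ is an $\mathbb F_2$-vector space of dimension $2x$ with a nondegenerate alternating form $[\cdot,\cdot]$, of one of two kinds.

- A *symplectic* space has no further structure. We set $q=0$, $e_X=1$ and $z_X=2^{-x}$.
- A *quadratic* space carries a quadratic form $q$ with polar form $[\cdot,\cdot]$. We set $e_X=0$ and $z_X=\mathbb E_u(-1)^{q(u)}=\pm2^{-x}$.

Let $G_X$ be the isometry group. A nonzero vector $v$ is *singular* if $q(v)=0$. If one exists, then $X\cong X^-\oplus\mathbb H$ with $\mathbb H$ a hyperbolic plane, and $z_{X^-}=2z_X$. The only spaces without singular vectors are $0$ and the quadratic plane with $z_X=-1/2$. See Ref. [12] for these facts, Witt's theorem and the group orders.

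A number $z=\pm2^{-m}$, with integer *exponent* $m\ge0$, is *admissible* for $X$ unless $z=-1$ and $X$ is symplectic. For admissible $z$, define

$$\Gamma_X(z)=\big(z^{\operatorname{rk}(g-h)}\big)_{g,h\in G_X},\qquad \eta_X(z)=\frac{\dim\ker\Gamma_X(z)}{|G_X|}.$$

The *excess* of $(X,z)$ is $b=2(m-x)+1-e_X$.

Write $\eta_n$ for $\eta_X$ when $X$ is symplectic of dimension $2n$. By Eq. (1) and Lemma 1, the learner with $2m+1$ forward queries fails with probability $\eta_n(z)$, for one of $z=\pm2^{-m}$.

#### 3. Doubling

Let $\mathscr L_X$ be the set of $2x$-dimensional subspaces of $X\oplus X$ on which both $[\cdot,\cdot]$ and $q$ vanish. Put

$$d(L,L')=2x-\dim(L\cap L'),\qquad K_z(L,L')=z^{d(L,L')}.$$

We identify $g\in G_X$ with its graph $\{(gu,u)\}$, which makes $\Gamma_X(z)$ a principal submatrix of $K_z$. The other elements of $\mathscr L_X$ form the *boundary*. They are exactly those containing $(v,0)$ for some singular $v$.

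**Lemma 2.** *There is a $G_X\times G_X$-invariant orthogonal decomposition $\mathbb C[\mathscr L_X]=I_0\oplus\dots\oplus I_{2x}$ such that $K_z$ acts on $I_j$ by*

$$\lambda_j(z)=\prod_{i=0}^{j-1}(1-2^iz)\prod_{i=0}^{2x-j-1}(1+2^{i+e_X}z).$$

For admissible $z$ it follows that $K_z$ is positive semidefinite, and that

$$\ker K_{2^{-m}}=\bigoplus_{j>m}I_j,\qquad \ker K_{-2^{-m}}=\bigoplus_{j<2x-m+e_X}I_j.\tag{2}$$

Call two admissible numbers $z,z'$ *complementary* if their signs are opposite and their exponents sum to $2x+e_X-1$. In that case $\ker K_z=\operatorname{ran}K_{z'}$. Extending functions on $G_X$ by zero, positivity gives

$$\ker\Gamma_X(z)=\mathbb C[G_X]\cap\ker K_z=\mathbb C[G_X]\cap\operatorname{ran}K_{z'}.\tag{3}$$

We write $I_X(z)$ for the orthogonal complement of $\ker K_{z/2}$ in $\ker K_z$. It is either zero or a single $I_j$.

If $X$ is quadratic, the graph on $\mathscr L_X$ with distance $d$ is bipartite [13]. Then $K_z$ and $K_{-z}$ are conjugate by a fixed diagonal sign matrix, so $\eta_X(z)=\eta_X(-z)$.

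#### 4. Descent

The right side of Eq. (3) can be described using a second group.

**Lemma 3.** *Let $X,Y$ be spaces of opposite kinds and dimensions $2x,2y$. There is a unitary representation $\omega$ of $G_X\times G_Y$, on a space $\mathcal H_{X,Y}$ of dimension $4^{xy}$, with the following properties. They also hold with $X$ and $Y$ exchanged.*

*(a) There are operators $R_L$, for $L\in\mathscr L_X$, with $R_g=\omega(g)$ and $\langle R_L,R_{L'}\rangle=z_Y^{d(L,L')}$ in the normalised Hilbert–Schmidt inner product.*

*(b) The $R_L$ span the commutant $\bigoplus_\sigma\operatorname{End}(\Theta_\sigma)$ of $G_Y$. Here $\Theta_\sigma$ is the multiplicity space of the irreducible representation $\sigma$ of $G_Y$.*

*(c) The boundary $R_L$ span the summands whose $\sigma$ occurs in $\mathcal H_{X^-,Y}$. If $X$ has no singular vector, there are no such summands.*

Call $\sigma$ *new* if it does not occur in $\mathcal H_{X^-,Y}$. The kernel in Eq. (3) is accounted for by the new representations, and these in turn lie in a kernel for $Y$. This yields the recursion.

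**Lemma 4.** *Let $X,Y$ be of opposite kinds, and let $X$ have a singular vector. Suppose that $z$ is complementary to $z_Y$ for $X$, and that $(X,z)$ has excess $b\ge1$. Then $y=x-\lceil b/2\rceil$, the pair $(Y,2z_X)$ has excess $b-1$, and*

$$\eta_X(z)\le2^{-b(b+1)/2}\,\eta_Y(2z_X).$$

### B. Query accounting

**Lemma 5.** *If $(X,z)$ has excess $b\ge0$, then $\eta_X(z)\le2^{-\binom{b+2}3}$. If also $x<\lfloor(b+1)^2/4\rfloor$, then $\eta_X(z)=0$.*

*Proof.* Both claims are trivial at $b=0$. Let $b\ge1$, assume $\eta_X(z)>0$, and take $z<0$ if $X$ is quadratic. As $K_z$ is singular, Eq. (2) shows that $z$ has an admissible complement. This complement equals $z_Y$ for a space $Y$ of the opposite kind, with $y=x-\lceil b/2\rceil\ge0$.

If $X$ has no singular vector, then $x=b=1$ and $|G_X|=6$. Here $\ker K_z=\operatorname{ran}K_1$ is one-dimensional, and both claims hold. Otherwise apply Lemma 4 and induction, using

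$$\tbinom{b+1}3+\tbinom{b+1}2=\tbinom{b+2}3,\qquad\lfloor b^2/4\rfloor+\lceil b/2\rceil=\lfloor(b+1)^2/4\rfloor.\qquad\square$$

With $2n+s$ queries and $s\ge1$ odd, the excess is $s-1$. The learner therefore has

$$p_{\rm fail}\le2^{-(s^3-s)/6},\qquad\text{and}\qquad p_{\rm fail}=0\ \text{ if }\ s^2>4n+1.$$

Take the least odd $s\ge\Delta+1$. Since $s^3-s\ge(s-1)^3$, this gives $p_{\rm fail}\le\delta$ with $s\le\Delta+3$, which proves the upper bound of Theorem 1.

To prove Theorem 2, note that the matrices in $\mathcal C_n'$ have entries in $\mathbb Z[i,1/2]$, so its scalars are powers of $i$. Hence

$$\rho(C)=C^{\otimes(2n+3)}\oplus\big(C^{\otimes(2n-1)}\otimes\mathbb 1^{\otimes4}\big)$$

is a projective representation of $\mathsf{Cl}_n$. It is implemented by controlling four of the queries on one qubit.

By Lemma 1, its Gram matrix has the form $\tau^\pm M$ with $M=\frac12(\Gamma_X(z)+\Gamma_X(z'))$. The parameters $z,z'$ have opposite signs and exponents $n+1$ and $n-1$, so they are complementary. Thus $K_z+K_{z'}$ is positive definite, and so is $M$. Equation (1) gives $p_{\rm succ}=1$.

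## III. Lower bound

The additional types of query do no more than let the learner choose the sign of $z$. The three lemmas of this section are proved in Appendix C.

**Lemma 6.** *A learner making $2m+1$ queries of the kind allowed in $Q^*_\delta$ fails with probability at least $\min_z\eta_n(z)$. The minimum is over admissible $z$ of exponent $m$.*

We also use two monotonicity properties:

$$\eta_n(z)\ge\eta_n(\pm z/2),\qquad \eta_n(z)\ge\eta_{n'}(z)\quad(n'\le n).\tag{4}$$

For the first, $\Gamma_X(\pm z/2)$ is the entrywise product of the Gram matrices $\Gamma_X(z)$ and $\Gamma_X(\pm1/2)$. Tensoring a family of vectors with unit vectors cannot lower its rank. For the second, each coset of $\mathrm{Sp}_{2n'}$ in $\mathrm{Sp}_{2n}$ carries a copy of the smaller matrix, whose null vectors extend by zero to null vectors of the larger one.

To run the recursion in reverse, we follow the part of the kernel that lies in a single eigenspace:

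$$\varpi_X(z)=\frac{\dim(\mathbb C[G_X]\cap I_X(z))}{|G_X|}\le\eta_X(z).$$

For quadratic $X$, this is again unchanged by $z\mapsto-z$.

**Lemma 7.** *Under the hypotheses of Lemma 4, $\varpi_X(z)\ge2^{-6-b(b+1)/2}\,\varpi_Y(2z_X)$.*

The lemma can be applied starting from any pair $(Y,z')$ of excess $b-1\ge0$. Take $z'>0$ if $Y$ is quadratic. Choose $X^-$ of the opposite kind with $z_{X^-}=z'$, put $X=X^-\oplus\mathbb H$, and let $z$ be the complement of $z_Y$. Then $(X,z)$ has excess $b$.

We need a starting pair whose weight does not decay with the dimension.

**Lemma 8.** *There are absolute positive integers $r_0,b_0$ and a constant $c_0>0$ with the following property. For each integer $x>r_0$, there are a symplectic space $X'$ with $x-r_0\le x'\le x$ and an admissible $z$ such that $(X',z)$ has excess in $[0,b_0)$ and $\varpi_{X'}(z)\ge c_0$.*

Now let $2m+1=2n+s$ with $s\ge1$ odd. Set $r_1=r_0+b_0^2$ and $k=m-n+r_1+1$, so that $2k=s+O(1)$. Suppose that $n>k(k+1)+r_0$.

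Apply Lemma 8 with $x=n-k(k+1)$, and then apply Lemma 7 until the excess reaches $2k$. The half-dimension grows by an amount between $k(k+1)-b_0^2$ and $k(k+1)$. We arrive at a symplectic space of half-dimension $n'\in[n-r_1,n]$, with

$$\eta_{n'}(z')\ge c_0\,2^{-12k-\binom{2k+2}3}$$

for some $z'$ of exponent $n'+k>m$. By Eq. (4), the same bound holds for $\eta_n(z)$ at every admissible $z$ of exponent $m$.

By Lemma 6, there is therefore an absolute $c_1$ such that every learner with $2n+s$ queries satisfies

$$p_{\rm fail}\ge2^{-(s+c_1)^3/6}\qquad\text{whenever } s+c_1\le2\sqrt n .$$

So $2n+s$ queries are insufficient if $s+c_1<\Delta$. When $\Delta>c_1+1$, the largest such odd $s$ gives $Q^*_\delta(n)\ge2n+\Delta-c_1-2$.

When $\Delta\le c_1+1$, we use Appendix D of Ref. [1]. It shows that the Choi vectors of $C^{\otimes(2n-1)}$ span fewer than $\frac78|\mathsf{Cl}_n|$ dimensions. For $n\ge2$, Lemma 1 and Eq. (4) then give $\eta_n(z)>1/8$ for all admissible $z$ of exponent $n-2$. Hence $Q^*_\delta(n)\ge2n-2$, a bound that is trivial for $n=1$. This completes the proof of Theorem 1.

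## IV. Discussion

For stabilizer states, each copy beyond the threshold roughly halves the failure probability. For Clifford unitaries, $s$ queries beyond the threshold reduce it to $2^{-(s+O(1))^3/6}$, until it vanishes near $s=2\sqrt n$. This determines, up to an additive constant, how far the Clifford bound of Ref. [1] can be improved.

The remaining error comes from irreducible representations that are absent from a tensor power. Two powers four apart, on either side of the threshold, never miss the same one. A learner who could superpose them would make no error, but an unknown factor of $e^{i\pi/4}$ in $U$ randomises their relative sign. Theorem 2 shows that the whole overhead $\Delta$ disappears, given controlled queries, once this ambiguity is removed.

We have not optimised the constant $c$. We also have no polynomial-size circuits for the probe and measurement, and it remains open whether an efficient learner can attain the cube-root law.

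## References

[1] R. Chang, M. C. Caro, M. Larocca and M. West, *Sample-optimal learning of stabilizer states*, arXiv:2609.10974.

[2] R. A. Low, *Learning and testing algorithms for the Clifford group*, Phys. Rev. A **80**, 052314 (2009).

[3] Skaras and Ginsparg, forward-only Clifford process tomography, as reported in Ref. [1].

[4] M. Hayashi and Y. Lu, *Exact critical curve for uniform stabilizer-state identification*, arXiv:2610.00266.

[5] G. Chiribella, G. M. D'Ariano and M. Roetteler, *Identification of a reversible quantum gate: assessing the resources*, New J. Phys. **15**, 103019 (2013).

[6] D. Copeland and J. Pommersheim, *Quantum query complexity of symmetric oracle problems*, Quantum **5**, 403 (2021).

[7] D. Gross, S. Nezami and M. Walter, *Schur–Weyl duality for the Clifford group with applications*, Commun. Math. Phys. **385**, 1325 (2021).

[8] F. Montealegre-Mora and D. Gross, *Duality theory for Clifford tensor powers*, arXiv:2208.01688.

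[9] S. Kudla and S. Rallis, *On first occurrence in the local theta correspondence*, in *Automorphic Representations, L-Functions and Applications* (de Gruyter, 2005).

[10] B. Sun and C.-B. Zhu, *Conservation relations for local theta correspondence*, J. Amer. Math. Soc. **28**, 939 (2015).

[11] J. Adams and A. Moy, *Unipotent representations and reductive dual pairs over finite fields*, Trans. Amer. Math. Soc. **340**, 309 (1993).

[12] D. E. Taylor, *The Geometry of the Classical Groups* (Heldermann, 1992).

[13] A. E. Brouwer, A. M. Cohen and A. Neumaier, *Distance-Regular Graphs* (Springer, 1989), §9.4.

[14] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), Chapters I and IV.

## Appendix A: The dual pair in characteristic two

We prove Lemma 3 in five steps.

**Weyl operators.** Consider unitaries $W(u,w)$, for $u\in X$ and $w\in Y$, that equal $\mathbb 1$ when either argument is zero and satisfy

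$$\begin{aligned}
W(u,w)W(u',w)&=(-1)^{[u,u']q(w)}W(u+u',w),\\
W(u,w)W(u,w')&=(-1)^{q(u)[w,w']}W(u,w+w'),\\
W(u,w)W(u',w')&=(-1)^{[u,u'][w,w']}W(u',w')W(u,w).
\end{aligned}$$

These relations are symmetric in $X$ and $Y$ and invariant under $G_X\times G_Y$.

Suppose $X$ is a sum of hyperbolic planes. It then has coordinates $u=(\alpha,\beta)\in\mathbb F_2^x\times\mathbb F_2^x$ with the standard alternating form, and with $q(u)=\alpha\cdot\beta$ if it is quadratic. Substitution shows that

$$W(u,w)|\xi\rangle=(-1)^{(\alpha\cdot\beta)q(w)+[w,\sum_i\beta_i\xi_i]}\,|\xi+\alpha\otimes w\rangle\tag{A1}$$

satisfies the relations on $\mathbb C[Y^x]$. One of $X,Y$ is symplectic, so such a model always exists. We call it $\mathcal H_{X,Y}$.

The algebra defined by the relations is spanned by the $16^{xy}$ ordered products of the $W(u_i,w_j)$, with $u_i,w_j$ running over bases. The model generates all matrices of size $4^{xy}$, so the algebra is this full matrix algebra. Consequently any two models of dimension $4^{xy}$ are unitarily equivalent, and each isometry of $X$ or $Y$ is implemented by a unitary that is unique up to phase.

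**The operators $R_L$.** On $\operatorname{End}(\mathcal H_{X,Y})$, the maps

$$\mathbb W((u,u'),w):T\mapsto W(u,w)\,T\,W(u',w)$$

satisfy the relations for $(X\oplus X,Y)$. The space $X\oplus X$ is a sum of hyperbolic planes. Choose coordinates in which its diagonal is $\{\alpha=0\}$. Equation (A1) then identifies $\operatorname{End}(\mathcal H_{X,Y})$ unitarily with $\mathbb C[Y^{2x}]$, sending $\mathbb 1$ to $|0\rangle$.

Conjugation by $h\in G_Y$ fixes $|0\rangle$ and replaces $w$ by $hw$ in each $\mathbb W$. It therefore acts as $|\xi\rangle\mapsto|h\xi\rangle$.

An element $L\in\mathscr L_X$ is determined by its projection $F$ to the $\alpha$-coordinates, together with the form $A(\alpha,\alpha')=\beta\cdot\alpha'$ on $F$, where $(\alpha,\beta)\in L$. This is an arbitrary symmetric form if $X$ is symplectic, and an arbitrary alternating form if $X$ is quadratic.

The $\mathbb W(\ell,w)$ with $\ell\in L$ commute and are additive in each argument. They generate a maximal stabilizer group, so they fix a unique line. Choose a basis $f_1,\dots,f_d$ of $F$ and lifts $\ell_i\in L$. The line is spanned by

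$$\begin{aligned}
R_L&:=z_Y^d\prod_{i=1}^d\Big(\sum_{w\in Y}\mathbb W(\ell_i,w)\Big)|0\rangle\\
&=z_Y^d\sum_{w_1,\dots,w_d}(-1)^{\sum_iA_{ii}q(w_i)+\sum_{i<j}A_{ij}[w_i,w_j]}\Big|\sum_if_i\otimes w_i\Big\rangle .
\end{aligned}\tag{A2}$$

The coefficient of $|0\rangle$ is $z_Y^d$, so $R_L$ does not depend on these choices.

**Part (a).** Let $L,L'$ have data $(F,A)$ and $(F',A')$, of dimensions $d$ and $d'$. Let $F\cap F'$ have dimension $k$, and let $A+A'$ have rank $r$ on it. In a suitable basis this form is an orthogonal sum of one-dimensional zero forms, one-dimensional nonzero forms and hyperbolic planes.

The sum in $\langle R_L,R_{L'}\rangle$ factors accordingly. The three types of block contribute, respectively,

$$|Y|=z_Y^{-2},\qquad\sum_w(-1)^{q(w)}=z_Y^{-1},\qquad\sum_{w,w'}(-1)^{[w,w']}=z_Y^{-2}.$$

The middle type occurs only when $Y$ is quadratic. Hence $\langle R_L,R_{L'}\rangle=z_Y^{d+d'-2k+r}$. The exponent is $d(L,L')$, because $\dim(L\cap L')=2x-\dim(F+F')+k-r$.

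For $g\in G_X$ we have $W(gu,w)R_g=R_gW(u,w)$ and $\|R_g\|=1$. Thus $\omega(g):=R_g$ is a unitary implementing $g$. The operators $\omega(g)^\dagger\omega(g')$ and $\omega(g^{-1}g')$ agree up to phase and have the same nonzero trace, so they are equal. Therefore $\omega$ is a representation of $G_X$.

Define $\omega$ on $G_Y$ by exchanging the roles of the two spaces. The two actions commute, since Eq. (A2) is $G_Y$-invariant.

**Part (b).** The commutant of $G_Y$ consists of the invariant functions on $Y^{2x}$. Fix $F$. As $A$ varies, the signs in Eq. (A2) run through all characters of the data $(q(w_i),[w_i,w_j])$. The span of the $R_L$ thus contains the indicator of the set of $\xi\in F\otimes Y$ with any prescribed data.

The linearly dependent tuples in this set form a union of orbits belonging to smaller $F$, and by induction we may subtract them. By Witt's theorem, the independent tuples with prescribed data form a single orbit or the empty set. Every orbit arises in this way.

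**Part (c).** For singular $v$, let $p_v=|Y|^{-1}\sum_wW(v,w)$. Write $X=X^-\oplus\mathbb H$ with $v=(0,1)\in\mathbb H$. Then

$$\mathcal H_{X,Y}=\mathcal H_{X^-,Y}\otimes\mathbb C[Y],\qquad p_v=\mathbb 1\otimes|0\rangle\langle0|.$$

For $h\in G_Y$, the operator $\omega(h)$ is the tensor product of its action on $\mathcal H_{X^-,Y}$ with the permutation of $Y$. Indeed, both implement $h$, and both have normalised trace $z_X^{\operatorname{rk}(h-1)}\neq0$. So the range of $p_v$ is $\mathcal H_{X^-,Y}$ as a representation of $G_Y$. The ideal $J$ of the commutant generated by $p_v$ is therefore the sum described in (c), whichever $v$ we choose.

If $L$ contains $(v,0)$, then $R_L=p_vR_L\in J$. Conversely, $p_v$ is a multiple of the operator attached to $\{(u,u'):u\in v^\perp,\ u'\in u+\langle v\rangle\}$. The set $\mathscr L_X$ is closed under composition of linear relations, and $R_LR_{L'}$ satisfies the equations that characterise $R_{L\circ L'}$ up to a scalar. Each $R_Lp_vR_{L'}$ is therefore a multiple of some $R_{L''}$. It is not invertible, so either it vanishes or $L''$ lies in the boundary. These products span $J$. $\square$

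## Appendix B: Proof of the descent

*Proof of Lemma 4.* The exponent of $z$ is $2x+e_X-1-y$. Hence $b=2(x-y)-e_Y$, which gives the claims about $y$ and the excess.

By Lemma 3(a,b), the map

$$\phi(T)=\big(L\mapsto\langle R_L,T\rangle\big)$$

is a bijection from the commutant of $G_Y$ onto $\operatorname{ran}K_{z_Y}$. By (c), the function $\phi(T)$ vanishes on the boundary exactly when $T$ lies in the new summands. Equation (3) gives

$$\dim\ker\Gamma_X(z)=\sum_{\sigma\text{ new}}(\dim\Theta_\sigma)^2.\tag{B1}$$

The *block* of $\sigma$ is the $(\dim\sigma)^2$-dimensional subspace of $\mathbb C[G_Y]$ spanned by its conjugated matrix coefficients. The matrix $\Gamma_Y(z')$ is convolution by a class function, so it acts on this block by a scalar $\gamma_\sigma(z')$. The character of $G_Y$ on $\mathcal H_{X,Y}$ is $4^{xy}z_X^{\operatorname{rk}(h-1)}$, whence

$$\dim\Theta_\sigma=\frac{4^{xy}}{|G_Y|}\,\gamma_\sigma(z_X)\dim\sigma.\tag{B2}$$

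The same formula for $X^-$ shows that $\sigma$ is new exactly when $\gamma_\sigma(2z_X)=0$. Its block then lies in $\ker K_{2z_X}=I_Y(2z_X)\oplus\ker K_{z_X}$, where these matrices are indexed by $\mathscr L_Y$.

If $I_Y(2z_X)=0$, every term of Eq. (B1) vanishes and we are done. Otherwise $0\le\gamma_\sigma(z_X)\le\Lambda$ for new $\sigma$, where $\Lambda$ is the eigenvalue of $K_{z_X}$ on $I_Y(2z_X)$. Summing over new $\sigma$ gives

$$\eta_X(z)\le B\,\eta_Y(2z_X),\qquad B=\frac{16^{xy}\Lambda^2}{|G_X||G_Y|}.$$

It remains to estimate $B$. Lemma 2, with $j=x$ or $j=2y-x+1$ respectively, gives

$$\Lambda=\begin{cases}\prod_{i=1}^{x}(1-2^{-i})\prod_{i=b+1}^{x-e_Y}(1+2^{-i}),&z_X>0,\\[3pt]\prod_{i=1}^{x-1}(1-2^{-i})\prod_{i=b+1}^{x}(1+2^{-i}),&z_X<0.\end{cases}$$

In the second case $x\ge2$, since $X$ has a singular vector. Pairing factors with equal $i\ge2$ gives $\Lambda\le5/8$. Also $\Lambda\ge\prod_{i\ge1}(1-2^{-i})>1/4$.

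Put $P_k=\prod_{i=1}^k(1-4^{-i})\in[2/3,1]$. The group orders are

$$|\mathrm{Sp}_{2k}|=2^{2k^2+k}P_k,\qquad|\mathrm O^\pm_{2l}|=2^{2l^2-l+1}(1\mp2^{-l})P_{l-1}\quad(l\ge1),$$

and $|\mathrm O_0|=1$. In our situation $k-l$ is $b/2$ or $-(b+1)/2$. In either case $2(k-l)^2+(k-l)=b(b+1)/2$, so

$$\frac{16^{xy}}{|G_X||G_Y|}=\kappa\,2^{-b(b+1)/2},\qquad\tfrac13\le\kappa\le\tfrac94 .$$

Therefore

$$2^{-6-b(b+1)/2}\le B\le2^{-b(b+1)/2},\tag{B3}$$

and the upper bound proves the lemma. $\square$

As an example, take two qubits and seven forward queries, so that $z=1/8$ and $G_Y\cong S_3$. The only new representation is the sign, for which $\gamma_\sigma(1/4)=3/8$. Equations (B1) and (B2) give a one-dimensional kernel, so the learner fails with probability exactly $1/720$.

## Appendix C: Proof of the lower bound

*Proof of Lemma 6.* Put $t=2m+1$. Modify the learner so that it chooses a uniformly random $D\in\mathcal C_n$, runs on $DU$, and corrects its answer. This uses the same number of queries and does not increase the worst-case failure probability. Keep $D$ in a register and defer all measurements. The final state $\Psi(U)$ is then a vector-valued polynomial of degree at most $t$ in the entries of $U$ and $\bar U$.

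For $w\in\mathbb Z_8$, let $\Psi_w$ collect the terms of bidegree $(a,a')$ with $a-a'\equiv w$. Then $\Psi_w(e^{i\pi/4}U)=e^{i\pi w/4}\Psi_w(U)$. Because $D$ is uniform, $p_w=\|\Psi_w(U)\|^2$ does not depend on $U\in\mathcal C_n$.

Averaging over the eight phases removes the cross terms between different $w$. In particular $\sum_wp_w=1$. If $\{M_C\}$ is the final POVM, the average success probability is

$$\sum_w\frac1{|\mathsf{Cl}_n|}\sum_C\langle\Psi_w(C)|M_C|\Psi_w(C)\rangle\le\sum_wp_w\frac{R_w}{|\mathsf{Cl}_n|}.$$

Here $R_w$ is the dimension of the span of the $\Psi_w(C)$, and we have bounded $|\Psi_w(C)\rangle\langle\Psi_w(C)|$ by $p_w$ times the projector onto that span.

Multiply the terms of $\Psi_w$ by powers of $2^{-n}\operatorname{tr}U^\dagger U=1$ until all have the same total degree $t'\in\{t-1,t\}$. By Lemma 1, the families $C^{\otimes a}\otimes\bar C^{\otimes a'}$ that now appear share one Gram matrix. They therefore satisfy the same linear relations, and the $\Psi_w(C)$ inherit these relations. So $R_w$ is at most the rank of one such family.

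If $t'=t-1$, appending a factor $C$ cannot lower that rank. Lemma 1 now gives $R_w/|\mathsf{Cl}_n|\le1-\eta_n(z)$ for some admissible $z$ of exponent $m$. $\square$

*Proof of Lemma 7.* We may assume $I_Y(2z_X)\ne0$. The space $\mathbb C[G_Y]\cap I_Y(2z_X)$ is invariant under $G_Y\times G_Y$, so it is a sum of blocks. Let $\sigma$ label one of them. Then $\sigma$ is new and $\gamma_\sigma(z_X)=\Lambda$. By Eqs. (B2) and (B3), it suffices to prove

$$\phi(\operatorname{End}\Theta_\sigma)\subseteq\mathbb C[G_X]\cap I_X(z).$$

Appendix B shows that the left side lies in $\mathbb C[G_X]\cap\ker K_z$. If $Y$ has no singular vector, Eq. (2) shows that $K_{z/2}$ is invertible, and we are done. Otherwise $z/2$ and $2z_Y$ are complementary, so

$$I_X(z)=\ker K_z\cap\ker K_{2z_Y}.$$

The projector onto the $\sigma$-isotypic subspace is $\Pi_\sigma=\sum_hf(h)\omega(h)$, with $f$ in the block of $\sigma$. For $L\in\mathscr L_Y$ we have

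$$\langle R_L,\Pi_\sigma\rangle=(K_{z_X}f)(L)=\Lambda f(L),$$

which vanishes on the boundary. Apply Lemma 3(c) with $X$ and $Y$ exchanged. It shows that no irreducible $G_X$-constituent of $\Theta_\sigma$ occurs in $\mathcal H_{X,Y^-}$.

The blocks of these constituents therefore lie in $\ker\Gamma_X(2z_Y)\subseteq\ker K_{2z_Y}$. For $T\in\operatorname{End}\Theta_\sigma$, the function $\phi(T)$ is a combination of conjugated matrix coefficients of $\Theta_\sigma$. Thus it lies in these blocks, as required. $\square$

*Proof of Lemma 8.* For a symplectic space and $v\neq0$, let

$$N_v=\{g:gv=v,\ (g-1)v^\perp\subseteq\langle v\rangle\}.$$

These subgroups are conjugate. Call an irreducible representation *free* if it has no nonzero $N_v$-fixed vector. The trivial representation of $\mathrm{Sp}_0$ counts as free. Define

$$f(x)=\sum_{\pi\text{ free}}\frac{(\dim\pi)^2}{|\mathrm{Sp}_{2x}|}.$$

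**A free block lies in one eigenspace.** If $L\ni(v,0)$, then $L\subseteq v^\perp\oplus X$, so $N_v\times1$ fixes $L$. By Frobenius reciprocity, no free $\pi$ occurs in the left action on boundary functions. The block of a free $\pi$ is thus the entire $\pi$-isotypic subspace of $\mathbb C[\mathscr L_X]$. It is irreducible under $G_X\times G_X$, so it lies in a single $I_j$.

**Free representations have constant weight in a nearby dimension.** Take an isotropic flag $F_1\subset\dots\subset F_r$ with $\dim F_i=i$. Let $N^{(r)}$ be the group that preserves the flag and acts trivially on $F_r^\perp/F_r$, with $N^{(0)}=1$.

Given an irreducible $\pi$, choose $r$ maximal such that $\pi$ has a nonzero $N^{(r)}$-fixed vector. The fixed space is a representation of $\mathrm{Sp}(F_r^\perp/F_r)$. Any irreducible constituent $\tau$ of it is free, because the preimage of $N_{\bar v}$ in the flag stabilizer is a group $N^{(r+1)}$.

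By Frobenius reciprocity, $\pi$ occurs in $\operatorname{Ind}_{\mathrm{Stab}(F_r)}^{\mathrm{Sp}_{2x}}(\rho\otimes\tau)$, where $\rho$ is a constituent of the permutation representation of $\mathrm{GL}_r(\mathbb F_2)$ on complete flags. These constituents are indexed by partitions $\lambda$ of $r$. Their dimensions are

$$s_\lambda\prod_{i=1}^r(2^i-1),$$

where $s_\lambda$ is the Schur function evaluated at $(2^{-1},2^{-2},\dots)$ [14, IV.6].

Put $D_r=\prod_{i=0}^{r-1}(4^{x-i}-1)\le2^{2xr-r^2+r}$. There are $D_r/\prod_{i=1}^r(2^i-1)$ isotropic $r$-spaces, so the induced representation has dimension $D_rs_\lambda\dim\tau$. Also $|\mathrm{Sp}_{2x}|=2^{2xr-r^2}D_r\,|\mathrm{Sp}_{2x-2r}|$.

The squared dimensions of the distinct constituents of a representation sum to at most the square of its dimension. Summing over $r$, $\lambda$ and $\tau$ therefore gives

$$1=\sum_\pi\frac{(\dim\pi)^2}{|\mathrm{Sp}_{2x}|}\le\sum_{r=0}^xa_rf(x-r),\qquad a_r=2^r\sum_{\lambda\vdash r}s_\lambda^2 .$$

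By Cauchy's identity [14, I.4],

$$a:=\sum_{r\ge0}a_r=\prod_{i,j\ge1}(1-2^{1-i-j})^{-1}<\infty.$$

Choose $r_0$ with $\sum_{r>r_0}a_r\le1/2$. Since $f\le1$, some $x'\in[x-r_0,x]$ has $f(x')\ge1/(2a)$. As $x>r_0$, we have $x'\ge1$.

**The excess is bounded.** For the symplectic space $X'$ of dimension $2x'$, each $I_j$ equals $I_{X'}(z)$ for an admissible $z$ of even, nonnegative excess. Namely, take $z=2^{-(j-1)}$ if $j>x'$, and $z=-2^{-(2x'-j)}$ if $j\le x'$.

Choose a positive even $b_0$ with $2^{1-\binom{b_0+2}3}\le1/(4a)$. A free block of excess at least $b_0$ lies in $\ker\Gamma_{X'}(z)$ for one of the two $z$ of excess $b_0$. By Lemma 5, these blocks have total weight at most $1/(4a)$.

The other free blocks have total weight at least $1/(4a)$ and occupy at most $b_0$ eigenspaces. One of these eigenspaces has $\varpi_{X'}(z)\ge1/(4ab_0)=:c_0$. $\square$

## Appendix D: Remaining details

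*Proof of Lemma 1.* Let $C\in\mathcal C_n'$ and $r=\operatorname{rk}(g_C-1)$. Expanding in the Pauli basis gives

$$|\operatorname{tr}C|^2=2^{-n}\sum_P\operatorname{tr}(PCPC^\dagger).$$

This is the sum of a sign character over $\ker(g_C-1)$, so it equals $0$ or $2^{2n-r}$.

Since $\operatorname{tr}C\in\mathbb Z[i,1/2]$, unique factorisation in $\mathbb Z[i]$ shows that a nonzero trace is a power of $i$ times $(1+i)^{2n-r}$. So $\tau=\tau^+(C)$ either vanishes or satisfies

$$|\tau|^2=2^{-r},\qquad(\tau/|\tau|)^4=(-1)^r.$$

The Gram entries are $\tau^a\bar\tau^{a'}$ evaluated at $C^\dagger D$, and the first two claims follow.

For the last claim, write $M(g,h)=\langle m_g,m_h\rangle$. The matrix in question, or its conjugate analogue, is the Gram matrix of the vectors $|C\rangle\!\rangle\otimes m_{g_C}$. For each $g$, the $4^n$ Choi vectors with $g_C=g$ form a basis, and so do their conjugates. The span is therefore $\mathbb C^{4^n}\otimes\operatorname{span}\{m_g\}$. $\square$

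*Proof of Lemma 2.* Put $N=2x$ and $e=e_X$, and join two elements of $\mathscr L_X$ when $d=1$. This is a dual polar graph. By Ref. [13, §9.4] it is distance-regular with distance $d$, and its intersection numbers are

$$c_i=2^i-1,\qquad a_i=(2^e-1)(2^i-1),\qquad b_i=2^e(2^N-2^i).$$

Its adjacency eigenvalues are $\theta_j=2^e(2^{N-j}-1)-(2^j-1)$ for $0\le j\le N$. Let $I_j$ be the corresponding eigenspaces.

The matrix $K_z$ acts on $I_j$ by a polynomial $\lambda_j(z)$ with $\lambda_j(0)=1$. Multiplying $K_z$ by the adjacency matrix gives the entry $c_iz^{i-1}+a_iz^i+b_iz^{i+1}$ at distance $i$. This is a linear combination of the entries of $K_z$ and $K_{2z}$. Evaluating on $I_j$ and rearranging gives

$$(1-z)(1+2^ez)\,\lambda_j(2z)=(1-2^jz)(1+2^{N-j+e}z)\,\lambda_j(z).$$

This equation determines each coefficient of $\lambda_j$ from the preceding ones. The stated product satisfies it and has constant term $1$. $\square$
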